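# The Sharp Gaussian Measurement Threshold of Ternary Generalized Orthogonal Matching Pursuit with a Fixed Selection Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many noiseless Gaussian measurements the ternary generalized orthogonal matching pursuit (TGOMP) algorithm of Liu and Li needs to recover a fixed $s$-sparse signal in $\{0,\pm1\}^n$. Let the number $M\ge2$ of indices selected per iteration be fixed, let the $m\times n$ matrix have independent $N(0,1/m)$ entries, and let $s\to\infty$ with $(M+\varepsilon)s\le m\le n$. Put $L=\log(n/s)+\log\log s$. First, we prove that recovery succeeds with probability tending to one if $m\ge(2+\varepsilon)sL$. Second, we prove the matching lower bound: if $m\le(2-\varepsilon)sL$, then with probability tending to one, $s^{1-o(1)}$ indices of the support are never selected. Third, when $m$ is proportional to $n$, the critical sparsity in this range is $m/(2\log\log m)$. Thus TGOMP fails at every small fixed ratio $s/m$, whereas generalized orthogonal matching pursuit succeeds. The ranking of the two algorithms observed in simulations is reversed in high dimension.

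**AMS subject classifications:** 94A12, 60D05

**Key words:** Ternary sparse signal, greedy algorithm, Gaussian matrix, phase transition, lower bound.

## 1. Introduction

Consider the linear model

$$b=Ax,\tag{1.1}$$

where $A\in\mathbb R^{m\times n}$ is known and $x$ has exactly $s$ nonzero entries, each equal to $1$ or $-1$. Orthogonal matching pursuit (OMP) and its generalization GOMP select the columns most correlated with the residual and then solve a least squares problem. When the nonzero magnitudes are known, one can instead subtract the selected columns directly. This idea underlies binary matching pursuit [16], its generalized version [10], and the TGOMP algorithm of Liu and Li [11]. TGOMP selects $M$ columns in each of $s$ iterations and subtracts them with coefficients $\pm1$. A single least squares step at the end removes the false selections.

Liu and Li [11, Theorems 3.4 and 3.5] prove recovery when the mutual coherence $\mu$ or the restricted isometry constant $\delta_{s+1}$ satisfies

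$$\mu<\frac1{2s-1}\qquad\text{or}\qquad\delta_{s+1}<\frac1{\sqrt{s+1}+\sqrt{2(s-1)}(M-1)}.$$

For Gaussian matrices, both conditions require $m$ to be at least of order $s^2$. The experiments in [11] suggest much more. Their phase diagrams in the $(m/n,s/m)$ plane, computed for $n=500$, show a larger region of success for TGOMP than for GOMP.

For many algorithms, such a region persists as $n\to\infty$. This holds for $\ell_1$ minimization [7], for several thresholding algorithms [1], and for GOMP, which works under a constant restricted isometry bound [15, 18]. For a fixed signal, Tropp and Gilbert [13] proved that $O(s\log n)$ Gaussian measurements suffice for OMP, and Fletcher and Rangan [8] obtained $(2+\varepsilon)s\log(n-s)$. Sufficient conditions for greedy methods adapted to binary signals appear in [3, 9]. These fixed-signal analyses show that no false index is selected. They do not describe TGOMP, which may make many false selections and keeps all of them in its residual. We know of no earlier sharp threshold for it.

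This paper finds that threshold. For fixed $M\ge2$, a fixed signal, independent $N(0,1/m)$ entries, and $(M+\varepsilon)s\le m\le n$, it is

$$m\sim2s\Big(\log\frac ns+\log\log s\Big),\qquad s\to\infty.\tag{1.2}$$

The main result is the lower bound, and in particular the term $\log\log s$. It shows that no analysis can give TGOMP a Gaussian guarantee of the form $m\ge Cs\log(en/s)$ for all $n$ and $s$.

A heuristic explains (1.2). About $w=ne^{-m/(2s)}$ false columns are selected early. They add noise of variance $w/m$ to each remaining correlation, and this hides about $se^{-m/(2w)}$ true columns. That number is large once $w\gg m/\log s$.

The difficulty is to show that hidden columns exist, and stay hidden during all later iterations, although the residuals depend on them. We use a translation inequality for the unselected true columns and a Gaussian boundary estimate that controls the feedback of false selections. Treating correlations as a Brownian-like process goes back to [8]. We also use three classical devices: stopping sets of Poisson processes [19], exponential tilting of variables conditioned on their sum [6], and the change of measure behind strong converses [17].

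Section 2 fixes the notation. Section 3 presents the two bounds and the comparison with GOMP, and Section 4 concludes. The lower bound is proved in the appendices.

## 2. Notations and preliminaries

Fix an integer $M\ge2$ and $\varepsilon\in(0,1)$. The columns $a_1,\dots,a_n$ of $A$ are independent with law $\gamma=N(0,I_m/m)$ and are not renormalized. The signal $x$ is deterministic, with support $S$. Throughout,

$$s\to\infty,\qquad(M+\varepsilon)s\le m\le n,\qquad \ell=\log\log s,\qquad L=\log(n/s)+\ell.\tag{2.1}$$

The lower bound on $m$ makes the final least squares problem overdetermined. We write "w.h.p." for "with probability tending to one" and $\|\cdot\|$ for the Euclidean or spectral norm. Positive constants $c,C$ do not depend on $s$, and all estimates are for large $s$.

**Algorithm 2.1** (TGOMP [11], noiseless case).

*Input:* $b,A,s,M$. Start with $\Lambda=\emptyset$ and $r=b$. Repeat steps 1–2 for $s$ iterations, or until $r=0$.

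1. Add to $\Lambda$ the $M$ indices $j\notin\Lambda$ with the largest $|\langle a_j,r\rangle|$.
2. Subtract from $r$ the sum of $\operatorname{sign}(\langle a_j,r\rangle)a_j$ over these indices.

*Output:* the signs of the $s$ entries of largest magnitude in the least squares solution supported on $\Lambda$, with zeros elsewhere.

Almost surely there are no ties in step 1, and any $Ms$ columns are linearly independent. Hence the output equals $x$ if and only if $S\subseteq\Lambda$. By changing the signs of columns, we assume $x_i=1$ for $i\in S$.

We split each iteration into $M$ *steps*, in decreasing order of absolute correlation. Let $j_t$ be the index selected at step $t$, and let $z_t=\pm a_{j_t}$ be the vector subtracted. The step is *true* if $j_t\in S$ and *false* otherwise. Define

$$e_t=b-\sum_{q\le t}z_q,\qquad t^-=M\lfloor(t-1)/M\rfloor,\qquad r_t=e_{t^-},\qquad\tau_t=\langle z_t,r_t\rangle.$$

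Thus $r_t$ is the residual used at step $t$, and $\tau_t>0$ is the selected correlation. With $\Lambda_t=\{j_1,\dots,j_t\}$, put

$$R_t=S\setminus\Lambda_t,\qquad k_t=|R_t|,\qquad y_t=\sum_{i\in R_t}a_i,\qquad w_t=|\Lambda_t\setminus S|.$$

Every unselected column lies in the symmetric convex set

$$K_t=\{a:|\langle a,r_q\rangle|\le\tau_q\text{ for all }q\le t\}.$$

We follow the algorithm up to the first time $T$ at which $t=Ms$, or $k_t=0$, or $w_t\ge(M-1+\varepsilon/2)s$. Almost surely $e_t\ne0$ for $t<T$. Finally, $\delta_j=\max_{|J|\le j}\|A_J^{\mathrm T}A_J-I\|$.

**Lemma 2.1** ([4, 5]). *W.h.p., $\|b\|^2=(1+o(1))s$ and $\|A_S^{\mathrm T}A_S-I\|\le C\sqrt{s/m}$. Suppose in addition that, for a constant $c_0>0$,*

$$m\ge c_0s\log(en/s).\tag{2.2}$$

*Then w.h.p.*

$$\delta_j\le C\sqrt{j\log(en/j)/m}\quad\text{for }j\le\min\{n,(M+1)s\},\tag{2.3}$$

$$c\|\xi\|\le\|A\xi\|\le C\|\xi\|\quad\text{whenever }\operatorname{supp}\xi\subseteq S\cup\Lambda_T.\tag{2.4}$$

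Indeed, for $|J|=j\le m$, the singular values of $A_J$ lie within $\sqrt{j/m}+u$ of $1$, except with probability $2e^{-mu^2/2}$; the upper estimate holds for every $j$ [5]. The smallest singular value is at most $u$ with probability at most $(emu/(m-j+1))^{m-j+1}$ [4]. Union bounds give the lemma, since $|S\cup\Lambda_T|\le(M+\varepsilon/2)s+1\le(1-c)m$.

By (2.4), we can prescribe the numbers $\langle h,a_j\rangle=\beta_j$, $j\in S\cup\Lambda_T$, with a vector $h$ such that

$$\|h\|^2\le C\sum_j\beta_j^2.\tag{2.5}$$

Call a random vector $\xi$ *subgaussian* if $\mathbb Ee^{\langle\xi,u\rangle}\le e^{\|u\|^2/(2m)}$ for all $u$. The next lemma is a case of Dudley's inequality.

**Lemma 2.2** ([14, Theorem 8.1.6]). *If $\xi$ is subgaussian, $u_0=0$, and $\|u_p-u_q\|^2\le C|p-q|$ for $0\le p,q\le d$, then*

$$\mathbb P\Big(\max_{p\le d}|\langle\xi,u_p\rangle|>\lambda\sqrt{d/m}\Big)\le Ce^{-c\lambda^2}.$$

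**Lemma 2.3** ([12, Lemma 5.5 and Theorem 5.14]). *A log-concave density on $\mathbb R$ with variance $V$ is at most $V^{-1/2}$ everywhere. It is at least $cV^{-1/2}$ within distance $c\sqrt V$ of its mean.*

## 3. Theoretical analysis of the TGOMP algorithm for Gaussian matrices

### 3.1. Distribution of the unselected columns

Let $\mathcal F_t$ be generated by $b$ and $(j_q,a_{j_q})$, $q\le t$. It determines $y_t$ and $K_t$.

**Lemma 3.1.** *Given $\mathcal F_t$, with $t\le T$, the columns $a_j$, $j\notin S\cup\Lambda_t$, are independent with law $\gamma(\,\cdot\mid K_t)$. The family $(a_i)_{i\in R_t}$ has the law of independent $\gamma$-vectors conditioned to have sum $y_t$ and to lie in $K_t$. In particular, these $a_j$ and the vectors $a_i-y_t/k_t$ are subgaussian given $\mathcal F_t$.*

*Proof.* Fix $j_1,\dots,j_t$. The event that these indices are selected in this order is the intersection of two events. One is determined by $b,a_{j_1},\dots,a_{j_t}$, and the other says that all remaining columns lie in $K_t$. This gives the conditional laws. The means are $0$ by symmetry and $y_t/k_t$ by exchangeability.

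Each law, and each of its exponential tilts, is a Gaussian law restricted to a convex set. By the Brascamp–Lieb inequality [2], its covariance is at most $I/m$. This bounds the Hessian of the logarithmic Laplace transform and gives the last claim. □

Assume (2.2). If $u$ is a combination of at most $d\le k_t$ columns indexed by $\Lambda_t$, with coefficients bounded by $2$, then (2.3) gives

$$\frac{|\langle y_t,u\rangle|}{k_t}\le2\delta_{2k_t}\sqrt{\frac d{k_t}}\le C\sqrt{\frac{d\log(en/k_t)}m}.\tag{3.1}$$

Also $|\|y_t\|^2/k_t-1|\le\delta_{k_t}$. By Lemma 3.1 and a union bound, w.h.p., for all $t\le T$, $i\in R_t$ and $j\notin S\cup\Lambda_t$,

$$\begin{gathered}|\langle a_i,y_t\rangle-1|\le C\sqrt{\frac{k_t\log n}m},\qquad|\langle a_i,u\rangle|\le C\sqrt{\frac{d\log n}m},\\|\langle a_j,r_{t+1}\rangle|\le C\|r_{t+1}\|\sqrt{\frac{\log n}m}.\end{gathered}\tag{3.2}$$

Here $u$ ranges over any prescribed family of at most $n^2$ vectors that are $\mathcal F_t$-measurable and have the above form.

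To study false steps, put $n'=n-s$. In the *Poisson model*, with law $\tilde{\mathbb P}$, the columns outside $S$ are replaced by a Poisson process of intensity $n'\gamma$. Let $\mathcal G_t$ be generated by $A_S$ and the vectors selected up to time $\min\{t,T\}$.

**Lemma 3.2.** *Every event $E\in\mathcal G_T$ satisfies $\mathbb P(E)\le C\tilde{\mathbb P}(E)$. If $\varphi_q:\mathbb R^m\to\mathbb R$ is $\mathcal G_{q-1}$-measurable and has at most linear growth, then*

$$Z_t=\exp\sum_{q\le\min\{t,T\}}\Big(\varphi_q(a_{j_q})\mathbf 1_{\{j_q\notin S\}}-n'\int_{K_{q-1}\setminus K_q}(e^{\varphi_q}-1)\,d\gamma\Big)\tag{3.3}$$

*is a martingale in the Poisson model. In the original model, w.h.p., for all $t_0\le t\le T$,*

$$\big|n'\gamma(K_{t_0}\setminus K_t)-(w_t-w_{t_0})\big|\le C\Big(\frac{w_t-w_{t_0}}{\log s}+\log^2s\Big).\tag{3.4}$$

*Proof.* Given $\mathcal G_t$, the unselected Poisson points form a Poisson process on $K_t$. The original model is obtained by conditioning the total number of points to be $n'$. Its density on $\mathcal G_T$ is therefore

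$$\frac{\Pr\{\operatorname{Poi}(n'\gamma(K_T))=n'-w_T\}}{\Pr\{\operatorname{Poi}(n')=n'\}}\le C\sqrt{\frac{n'}{n'-w_T}}\le C,$$

because $w_T\le(1-c)n'$.

Condition on $\mathcal G_{q-1}$, with $q\le T$. Let $\tau'=\max_{i\in R_{q-1}}|\langle a_i,r_q\rangle|$ and $D(\tau)=\{a\in K_{q-1}:|\langle a,r_q\rangle|>\tau\}$. Step $q$ is true with probability $e^{-n'\gamma(D(\tau'))}$. A false selection at $a\in D(\tau')$ has density $n'e^{-n'\gamma(D(|\langle a,r_q\rangle|))}$ with respect to $\gamma$. With $g=n'\int_{D(\tau')}e^{\varphi_q}d\gamma$, the conditional mean of $Z_q/Z_{q-1}$ is thus $e^{-g}+\int_0^ge^{-u}du=1$.

Finally, take $\varphi_q=\pm\mathbf 1_{\{q>t_0\}}/\log s$. The maximal inequality gives $\sup_tZ_t\le s^3$ except with probability $s^{-3}$. A union bound over $t_0$ and the two signs yields (3.4). □

By (3.4), $\gamma(K_T)\ge c$. Since $K_T$ lies in each slab $|\langle a,r_t\rangle|\le\tau_t$, we obtain

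$$\tau_t\ge c\|r_t\|/\sqrt m,\qquad t\le T.\tag{3.5}$$

### 3.2. Sufficient condition for the TGOMP algorithm

**Theorem 3.1.** *In the Gaussian setting of Section 2, assume (2.1) and*

$$m\ge(2+\varepsilon)s\big(\log(n/s)+\log\log s\big).$$

*Then the TGOMP algorithm recovers $x$ from $b=Ax$ with probability tending to one.*

*Proof.* Put $d=\lceil s/\log s\rceil$. Then (2.2) holds, $s/m\to0$, and $d\log n/m\to0$. An *error* is a false step, or a true step with the wrong sign. Let $T'$ be the first time at which $k_t=d$ or there have been $d$ errors. Then $T'\le s$ and $T'<T$.

For $t\le T'$, write $e_t=y_t-u_t$, where $u_t$ is a combination of at most $d$ selected columns with coefficients bounded by $2$. Lemma 2.1 and (3.1) give, uniformly in $t\le T'$,

$$\|e_t\|^2\le(1+o(1))s,\qquad\langle y_t,e_t\rangle/k_t=1+o(1).\tag{3.6}$$

By (3.2), $\langle a_i,e_t-e_{t'}\rangle=o(1)$ whenever $i\in R_t$ and $0\le t-t'\le d$. Hence $\tau_t\ge1-o(1)$ for $t\le T'$.

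We first count false steps. For an independent $a\sim\gamma$, Lemma 2.2 bounds the mean of $\max_{t\le T'}|\langle a,e_t\rangle|$ by $C\sqrt{s/m}=o(1)$. Gaussian concentration gives

$$1-\gamma(K_{T'})\le e^{-(1-o(1))m/(2s)}\le e^{-(1+\varepsilon/3)L}.$$

Since $ne^{-L}=s/\log s$, (3.4) implies $w_{T'}=o(d)$.

Next, suppose that $i\in S$ is selected with the wrong sign at step $q\le T'$. Let $t$ be the largest multiple of $d$ that is less than $q$. Then $\langle a_i,e_t\rangle\le-1+o(1)$, so (3.6) gives $\langle a_i-y_t/k_t,e_t\rangle\le-1.9$. When $\|e_t\|^2\le1.1s$, Lemma 3.1 bounds the conditional probability of this inequality by $e^{-3L}\le\log^{-3}s$. There are $O(s\log s)$ pairs $(i,t)$. By Markov's inequality, there are $o(d)$ sign errors w.h.p. Consequently $k_{T'}=d$.

Now suppose that no error occurs in $(T',t]$ and that $k_t\ge1$. Then $e_t=y_t-u_{T'}$ and $\|r_{t+1}\|\le C\sqrt d$. By (3.2) and $\delta_2=o(1)$, the correlation with $r_{t+1}$ is $1+o(1)$ for every unselected true column and $o(1)$ for every other unselected column. So step $t+1$ is not an error. By induction, all of $S$ is selected within $s+o(d)<Ms$ steps. □

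### 3.3. Necessary condition for the TGOMP algorithm

**Theorem 3.2.** *In the Gaussian setting of Section 2, assume (2.1) and*

$$m\le(2-\varepsilon)s\big(\log(n/s)+\log\log s\big).$$

*Then, with probability tending to one, at least*

$$s\exp\big(-(\log s)^{1-\varepsilon/10}\big)$$

*indices of $S$ are never selected. In particular, the TGOMP algorithm does not recover $x$.*

The proof is given in Appendix A.

**Remark 3.1.** Theorem 3.2 concerns the entire list of $Ms$ selected indices. No other rule for choosing the final support from that list can lower the threshold.

### 3.4. Phase transition and comparison with the GOMP algorithm

**Corollary 3.1.** *Assume (2.1) and $m/n\to\alpha\in(0,1]$. The TGOMP algorithm succeeds w.h.p. if $s\le(1-\varepsilon)m/(2\log\log m)$. It fails w.h.p. if*

$$\frac{(1+\varepsilon)m}{2\log\log m}\le s\le\frac m{M+\varepsilon}.$$

*Proof.* In the first case, $s\log(n/s)=o(m)$, so $2sL\le(1-\varepsilon+o(1))m$. In the second case, $\ell\sim\log\log m$, so $2sL\ge(1+\varepsilon-o(1))m$. Apply Theorems 3.1 and 3.2 with a smaller $\varepsilon$. □

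**Corollary 3.2.** *For each $M\ge2$ and $\alpha\in(0,1]$, there is $\beta_0>0$ with the following property. If $m\le n$, $m/n\to\alpha$ and $s/m\to\beta\in(0,\beta_0)$, then w.h.p. GOMP with $M$ indices per iteration recovers $x$ within $s$ iterations, while TGOMP fails.*

*Proof.* The failure follows from Corollary 3.1. For GOMP we use the usual energy argument (compare [15, 18]). If $\beta_0$ is small, then $\delta_{(M+1)s}\le0.1$ w.h.p.

Let $R$ be the set of the $k\ge1$ missing indices, and let $P$ project onto the orthogonal complement of the selected columns. The residual is $r=PA_Rx_R$, and the eigenvalues of $A_R^{\mathrm T}PA_R$ lie in $[0.9,1.1]$. Hence $\|r\|^2\le1.1k$ and $\|A_R^{\mathrm T}r\|^2\ge0.81k$. The next iteration decreases $\|r\|^2$ by at least $0.81\min\{2,k\}/1.1$. So at most $0.75s$ iterations begin with $k\ge2$, and at most one begins with $k=1$. □

**Remark 3.2.** These statements are asymptotic. They do not conflict with the experiments in [11], where $\log\log m<2$.

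## 4. Conclusion

For a fixed ternary signal, noiseless Gaussian measurements, fixed $M\ge2$ and $(M+\varepsilon)s\le m\le n$, the TGOMP algorithm has the sharp threshold $2s(\log(n/s)+\log\log s)$. This is far below the order $s^2$ required by the uniform conditions in [11]. However, false selections that remain in the residual prevent recovery at linear sparsity in this range. The results do not cover noise, renormalized columns, growing $M$, or the range $Ms\ge m$.

## Appendix A. Proof of Theorem 3.2

By passing to subsequences, we may assume one of the following.

- **Case I:** $n/s\to\infty$ and $m\le(2-\varepsilon/2)s\log(n/s)$.
- **Case II:** (2.2) holds, $\log(n/s)\le C\ell$, and $m\le Cs\ell$.

Indeed, Case II holds if $n/s$ is bounded. It also holds if $m>(2-\varepsilon/2)s\log(n/s)$, because then $(\varepsilon/2)\log(n/s)\le2\ell$.

### A.1. Case I

Choose $\kappa\in(0,1/2)$ with $(1-\varepsilon/4)\log\frac1{1-\kappa}<\kappa$, and put $j=\lceil\kappa s\rceil$. Suppose that at least $j$ true indices are selected, and let $J$ consist of the first $j$. Then $J$ is also selected when the columns in $S\setminus J$ are withheld from the algorithm and $b$ is unchanged.

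Fix $J$. Compare the input of this modified run with one in which $b\sim N(0,sI/m)$ is independent of the available columns. In the latter model, exchangeability bounds the probability of selecting all of $J$ by $(Ms/n')^j$. The likelihood ratio of the two models is

$$\Big(\frac s{s-j}\Big)^{m/2}\exp\Big(\frac{m\|b\|^2}{2s}-\frac{m\|b-\sum_{i\in J}a_i\|^2}{2(s-j)}\Big).$$

On the event $\|A_S^{\mathrm T}A_S-I\|\le C\sqrt{s/m}$, the exponent is at most $C\sqrt{sm}=o(s\log(n/s))$. Summing over $J$, the probability of $j$ true selections is at most

$$o(1)+2^s\Big(\frac s{s-j}\Big)^{m/2}e^{C\sqrt{sm}}\Big(\frac{Ms}{n'}\Big)^j=o(1),$$

by the choice of $\kappa$. Thus at least $(1-\kappa)s$ indices are missed w.h.p.

### A.2. Three lemmas for Case II

From now on, assume Case II, and put

$$w_*=\Big\lceil\frac s{(\log s)^{1-\varepsilon/4}}\Big\rceil,\qquad k_*=\Big\lceil\frac s{\log^3s}\Big\rceil,\qquad\eta=\ell^{-10},\qquad\omega_t=\sqrt{\frac{k_t+w_t}m}.$$

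The first lemma shows that many false steps occur early.

**Lemma A.1.** *W.h.p. there is a first time $t_*$ with $w_{t_*}=w_*$. Moreover, $t_*+M\le s/2$, and $\tau_t\ge1+\varepsilon/10$ for $t\le t_*+M$.*

*Proof.* Let $\kappa\in(0,1/2)$ be a small constant. Let $t'$ be the smaller of $M\lfloor\kappa s/M\rfloor$ and the first time with $w_t=2w_*$. For $t\le t'$, (3.4) gives

$$\gamma\{a:|\langle a,r_t\rangle|>\tau_t\}\le Cw_*/n.$$

Also $\|r_t\|\ge(1-C\sqrt\kappa-o(1))\sqrt s$ and $\log(n/w_*)\ge(1-\varepsilon/4)L-o(1)$. The lower bound for Gaussian tails yields

$$\tau_t^2\ge(1-C\sqrt\kappa-o(1))^2(2-\varepsilon/2)\,sL/m.\tag{A.1}$$

Since $(2-\varepsilon/2)/(2-\varepsilon)\ge1+\varepsilon/4$, a small $\kappa$ ensures $\tau_t\ge1+\varepsilon/10$.

It remains to show that $w_{t'}=2w_*$. Otherwise $t'=M\lfloor\kappa s/M\rfloor$. Expanding the squared residual in each iteration, and using $\delta_M=o(1)$, gives

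$$\|e_{t'}\|^2=\|b\|^2-2\sum_{t\le t'}\tau_t+(1+o(1))t'.$$

If $m/s\le\sqrt L$, then (A.1) makes the right-hand side negative, which is impossible. If $m/s>\sqrt L$, then Lemma 2.1 gives $\|e_{t'}\|\ge(1-o(1))\sqrt{s-t'}-C\sqrt{w_*}$. The left-hand side is then at least $s-t'-o(s)$, while the right-hand side is at most $s-(1+\varepsilon/5)t'+o(s)$. This is again impossible. □

Let $\mathcal E$ be the event on which the conclusions of Lemmas 2.1 and A.1, (3.2) and (3.4) hold. On $\mathcal E$, every $t\le T$ satisfies $k_t\ge s/2$ or $w_t\ge w_*$. With (2.4) and (3.5), this gives

$$k_t+w_t\ge w_*,\qquad(\log s)^{-1/2}\le\omega_t\le C,\qquad\tau_t\ge c\omega_t.\tag{A.2}$$

Note also that $\omega_{t^-}/\omega_t=1+o(1)$.

The second lemma says that a moderate translation inside $K_t$ cannot remove too many unselected true columns from a set.

**Lemma A.2.** *Fix $t$. Let a vector $h$ and a Borel set $D\subseteq K_t$ be determined measurably by $\mathcal F_t$, with $B=\sqrt m\|h\|\le\sqrt{\log s}$. Except with probability $Cs^{-9}$, if $t\le T$ and $k_t\ge s^{0.9}$, then*

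$$\#\{i\in R_t:a_i\in D\}\ge\tfrac14e^{-7B\sqrt{\log s}}\,\#\{i\in R_t:a_i+h\in D\}-C\log s.$$

The third lemma controls the effect of false steps. A *window* starts at a $(\mathcal G_t)$-stopping time $t_0\le T$ with $w_{t_0}\ge w_*$. Its size is $d=\lceil\eta w_{t_0}\rceil$. It ends at the first time $t_1$ with $w_{t_1}=w_{t_0}+d$ or $t_1=T$.

**Lemma A.3.** *Each window has a $\mathcal G_T$-measurable exceptional set $X\subseteq S$ such that $\tilde{\mathbb P}(i\in X\mid\mathcal G_{t_0})\le2e^{-\ell^2}$ for every $i\in S$. On $\mathcal E$, for all $t\in[t_0,t_1]$ and $i\in R_t\setminus X$,*

$$\Big|\sum_{t_0<q\le t,\ q\text{ false}}\langle a_i,z_q\rangle\Big|\le\ell^4\sqrt{d/m}.$$

These two lemmas are proved in Appendices B and C. We use Lemma A.2 for at most $Ms$ times and $s^{o(1)}$ choices of $(h,D)$ at each time, so all its applications hold simultaneously w.h.p. If a vector $h$ defined below does not exist or is too long, replace it by $0$. This does not happen on $\mathcal E$.

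### A.3. Existence of hidden columns

We aim to show that $k_T\ge s\exp(-(\log s)^{1-\varepsilon/10})$. This is clear if $k_T>k_*$. Otherwise, let $T_0$ be the first time with $k_t=k_*$. On $\mathcal E$ we have $T_0>t_*$.

Partition the steps up to $T_0$ into groups.

- Cut the true steps into consecutive blocks. A block starting when $k_t=k$ has $\min\{\lceil\eta k\rceil,k-k_*\}$ steps. Split each block into two groups according to the assigned sign, and discard empty groups.
- The first $w_*$ false steps form a group $G_0$.
- The other false steps are grouped by consecutive windows, starting at $t_*$. The last such group may be incomplete at $T_0$.

Let $d_G$ be the size of $G$, or the size of its window if $G$ is incomplete. There are at most $C\ell^{11}$ groups. Call $i\in R_{T_0}$ *regular* if

$$\Big|\sum_{q\in G,\ q\le t}\langle a_i,z_q\rangle\Big|\le\ell^4\sqrt{d_G/m}\quad\text{for all }G\text{ and all }t\le T_0.\tag{A.3}$$

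For a true group, or for $G_0$, condition on $\mathcal F_{t'}$ at the time $t'$ when its block, or $G_0$, is completed. Then $d_G\le k_{t'}$. By (3.1), the mean $y_{t'}/k_{t'}$ contributes at most $C\sqrt{\ell d_G/m}$ to (A.3). By Lemmas 3.1 and 2.2, the centered part exceeds $\ell\sqrt{d_G/m}$ with conditional probability at most $Ce^{-c\ell^2}$. The latter estimate needs only a norm bound on the columns already selected, which is an $\mathcal F_{t'}$-measurable condition.

For the other groups, use Lemmas A.3 and 3.2. Altogether, the expected number of irregular indices on $\mathcal E$ is at most $Cs\ell^{11}e^{-c\ell^2}=o(k_*)$. Hence at least $k_*/2$ indices are regular w.h.p.

For a regular $i$ and each complete group $G$, round $\sum_{q\in G}\langle a_i,z_q\rangle$ toward zero to a multiple $\beta_G$ of $(\log s)^{-2}\sqrt{d_G/m}$. There are at most $e^{C\ell^{12}}$ possible patterns $(\beta_G)$. For each pattern, let $h$ be the vector of least norm such that $\langle h,y_{T_0}\rangle=0$ and

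$$\langle h,z_q\rangle=\begin{cases}(1-\beta_{G_0})/w_*,&q\in G_0,\\-\beta_G/d_G,&q\in G,\ G\ne G_0\text{ complete},\\0,&q\text{ in the incomplete group}.\end{cases}$$

This vector is $\mathcal F_{T_0}$-measurable. Applying (2.5) with value $0$ on $R_{T_0}$ gives

$$m\|h\|^2\le C(\ell^{19}+m/w_*)\le C\ell(\log s)^{1-\varepsilon/4}.\tag{A.4}$$

Let $i$ be regular with this pattern, and put $v=a_i+h$. Up to an error $O(\log^{-2}s)$, the sum $\sum_{q\in G}\langle v,z_q\rangle$ equals $1$ for $G_0$ and $0$ for every other complete group. The vector $b-y_{T_0}$ is a signed sum of the vectors $\sum_{q\in G}z_q$ over the true groups. Therefore (3.2) gives $\langle v,b\rangle=1+O(1/\log s)$.

At any time $t\le T_0$, at most three groups have begun but not ended. Each satisfies $d_G\le C\eta(k_t+w_t)$; for $G_0$, this holds because $k_t\ge s/2$ before $t_*$. Using (A.2) and (A.3), we obtain

$$\langle v,e_t\rangle=1-\min\{w_t/w_*,1\}+O(\omega_t/\ell),\qquad t\le T_0.\tag{A.5}$$

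If $q^-<t_*$, then $|\langle v,r_q\rangle|\le1+o(1)<\tau_q$ by Lemma A.1. For all other $q\le T_0$, (A.2) and (A.5) give $|\langle v,r_q\rangle|<\tau_q$. Thus $v\in K_{T_0}$.

Let $T_{j+1}$ be the end of the window starting at $T_j$, and define

$$\lambda_j=\sqrt{\frac{w_{T_j}}{\ell m}},\qquad D_j=\{v\in K_{T_j}:|\langle v,e_{T_j}\rangle|\le\lambda_j\},\qquad N_j=\#\{i\in R_{T_j}:a_i\in D_j\}.$$

Since $k_*\le w_*$, (A.5) shows that $a_i+h\in D_0$. Some pattern is shared by at least $k_*e^{-C\ell^{12}}/2$ regular indices. Lemma A.2 and (A.4) now yield

$$N_0\ge s\exp\big(-(\log s)^{1-\varepsilon/9}\big).\tag{A.6}$$

### A.4. Persistence of hidden columns

The time $T$ is reached after at most $C\ell^{11}$ windows. The set counted by $N_j$ is $\mathcal G_{T_j}$-measurable. Apply Markov's inequality in the Poisson model, and then Lemma 3.2. W.h.p., in every window, at least half of this set is nonexceptional.

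Let $i$ be such an index, and suppose that $i\in R_t$ with $T_j\le t\le T_{j+1}$. By Lemma A.3, the false steps in $(T_j,t]$ change its correlation by at most $C\lambda_j/\sqrt\ell$.

Split the true steps in $(T_j,t]$, going backward from $t$, into pieces of sizes $k_t,2k_t,4k_t,\dots$, with the earliest piece possibly shorter. Apply (3.2) at the end of each piece and sum the geometric series. These steps change the correlation by at most

$$C\sqrt{k_*\log n/m}=O(1/\log s)=o(\lambda_j).$$

It follows that $|\langle a_i,e_t\rangle|\le2\lambda_j$. If $t<T$, then

$$|\langle a_i,r_{t+1}\rangle|\le2\lambda_j+M\delta_2<\tau_{t+1}$$

by (A.2), so $i$ is not selected at step $t+1$. By induction, at least $N_j/2$ indices belong to $R_{T_{j+1}}$ and satisfy $|\langle a_i,e_t\rangle|\le2\lambda_j$ throughout the window.

Suppose that $T_{j+1}<T$, and let $d$ be the size of the window. Let $h$ be the vector of least norm with $\langle h,y_{T_{j+1}}\rangle=0$, with $\langle h,z_q\rangle=-\lambda_j/d$ on the false steps of the window, and with $\langle h,z_q\rangle=0$ for all other $q\le T_{j+1}$. Then $\sqrt m\|h\|\le C\ell^5$. Moreover, $\langle h,e_t\rangle$ vanishes for $t\le T_j$ and increases to $\lambda_j$ at $T_{j+1}$.

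For each surviving index above, the three vectors $a_i$ and $a_i\pm h$ lie in $K_{T_{j+1}}$. Indeed, the correlations with $r_q$ are unchanged if $q^-\le T_j$, and are at most $3\lambda_j<\tau_q$ in magnitude otherwise. At least one of the three vectors lies in $D_{j+1}$. Applying Lemma A.2 to the most frequent choice gives

$$N_{j+1}\ge\tfrac1{24}e^{-C\ell^5\sqrt{\log s}}N_j-C\log s,$$

provided that $N_j\ge2s^{0.9}$. By (A.6), this proviso holds at every stage, and the total loss is a factor of at most $\exp(C\ell^{16}\sqrt{\log s})$. Hence

$$k_T\ge s\exp\big(-(\log s)^{1-\varepsilon/10}\big).$$

If $T=Ms$, this is the assertion. Otherwise $w_T\ge(M-1+\varepsilon/2)s$. Then at most $(1-\varepsilon/2)s$ of the $Ms$ steps can be true, so at least $\varepsilon s/2$ indices are missed. This proves Theorem 3.2. □

## Appendix B. Proof of Lemma A.2

Assume $h\ne0$, and write $k=k_t$. Condition on $\mathcal F_t$ and on the components orthogonal to $h$ of the columns in $R_t$. By Lemma 3.1, the coordinates $g_i=\sqrt m\langle a_i,h\rangle/\|h\|$ are standard Gaussian variables conditioned on two requirements: their sum has a known value $\zeta$, and each $g_i$ lies in a known interval $I_i$. The interval expresses the constraint $a_i\in K_t$.

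For independent standard Gaussian variables conditioned only on having sum $\zeta$, let $p$ be the probability that all the interval constraints hold. Let $p_i$ be the same probability with constraint $i$ omitted.

**Step 1. Two bounds from withholding columns.** We claim that, except with probability $Cs^{-9}$,

$$p\ge s^{-10}\binom sk^{-1},\qquad p_i/p\le s^{12}\quad(i\in R_t).\tag{B.1}$$

Fix $R\subseteq S$ with $|R|\ge s^{0.9}$. Run $t$ steps with the columns in $R$ withheld and $b$ unchanged. Let $E_R$ be the event that this run selects all of $S\setminus R$. On $E_R$, define $K_t$, $h$, $p$ and $p_i$ from this run.

The run depends on the withheld columns only through their sum. Moreover, $R_t=R$ exactly when $E_R$ holds and all withheld columns lie in $K_t$. The latter event has conditional probability $p$. Thus $\mathbb P(R_t=R,\ p<u)\le u$, and summing over $R$ gives the first bound.

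Similarly, for $i\in R$,

$$\mathbb E\big[\mathbf 1_{\{R_t=R\}}p_i/p\big]\le\mathbb P\big(E_R,\ a_j\in K_t\text{ for all }j\in R\setminus\{i\}\big).$$

On the event on the right, the run with only $a_i$ withheld leaves exactly $R\setminus\{i\}$ unselected in $S\setminus\{i\}$. These events are disjoint for different $R$. Hence $\mathbb E[\mathbf 1_{\{i\in R_t,\,k_t\ge s^{0.9}\}}p_i/p]\le1$, and Markov's inequality gives the second bound.

**Step 2. Tilting.** Assume (B.1). Let $P_i$ be the law $N(\theta,1)$ conditioned on $I_i$. Denote its mean by $\mu_i$, its variance by $\sigma_i^2\le1$, and the $N(\theta,1)$-measure of $I_i$ by $\alpha_i$. Since $p>0$, the point $\zeta$ is interior to $\sum_iI_i$. We can therefore choose $\theta$ so that $\sum_i\mu_i=\zeta$.

The law of $(g_i)$ is $\bigotimes_iP_i$ conditioned on the sum $\zeta$. Let $f$ be the density of the sum under $\bigotimes_iP_i$. It is log-concave, with mean $\zeta$ and variance $V=\sum_i\sigma_i^2$. We have

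$$p=\sqrt{2\pi k}\;e^{(\zeta-k\theta)^2/(2k)}f(\zeta)\prod_i\alpha_i.$$

The relative entropy of $P_i$ with respect to $N(\theta,1)$ is $-\log\alpha_i$. Since a Gaussian law maximizes entropy for a given variance,

$$\alpha_i\le\sqrt e\,\sigma_i\,e^{-(\mu_i-\theta)^2/2}.\tag{B.2}$$

Use Lemma 2.3, the inequality $\sum_i(\mu_i-\theta)^2\ge(\zeta-k\theta)^2/k$, and the arithmetic-geometric mean inequality. They give

$$p\le\sqrt{2\pi e}\,(eV/k)^{(k-1)/2}.$$

By (B.1), $p\ge s^{-10}(k/(es))^k$. Therefore $V\ge ck^3/s^2\ge cs^{0.7}$.

**Step 3. A lower bound for $\alpha_i$.** Let $f_i$ be the density of the sum without $g_i$, and let $\phi$ be the standard Gaussian density. Put $u=s^{0.1}$. By Lemma 2.3,

$$\frac{p_i}p=\frac{\int\phi(g-\theta)f_i(\zeta-g)\,dg}{\alpha_if(\zeta)}\ge\frac c{\alpha_i}\int_{|g-\mu_i|\le u+1}\phi(g-\theta)\,dg.$$

If $|\mu_i-\theta|>u$, the last integral is at least $ce^{-(|\mu_i-\theta|-u)^2/2}$. Then (B.2) gives $p_i/p\ge ce^{u^2/2}$, contradicting (B.1). Hence $|\mu_i-\theta|\le u$, the integral is at least $c$, and $\alpha_i\ge cs^{-12}$. In particular,

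$$P_i\big(|g-\theta|>6\sqrt{\log s}\big)\le Cs^{-6}.$$

**Step 4. Translation.** Let $J_i\subseteq I_i$ consist of the values of $g_i$ for which $a_i+h\in D$. Since $D\subseteq K_t$, we have $J_i+B\subseteq I_i$. Also, $g_i\in J_i+B$ implies $a_i\in D$. Comparing Gaussian densities gives

$$P_i(J_i+B)\ge e^{-7B\sqrt{\log s}}\big(P_i(J_i)-Cs^{-6}\big).\tag{B.3}$$

Split $R_t$ into two parts, each with total variance at least $V/3$. By Lemma 2.3, conditioning on the sum multiplies the joint density of either part by at most $C$. Apply Chernoff's inequality to each part. Except with conditional probability $Cs^{-10}$,

$$\#\{i:g_i\in J_i\}\le2\sum_iP_i(J_i)+C\log s,$$

$$\#\{i:g_i\in J_i+B\}\ge\frac12\sum_iP_i(J_i+B)-C\log s.$$

Together with (B.3), these prove the lemma. □

## Appendix C. Proof of Lemma A.3

Fix an outcome in $\mathcal E$ and a time $t\in(t_0,t_1]$. Let $\Phi$ consist of the vectors $a$ that violate a constraint $|\langle a,r_q\rangle|\le\tau_q$ with $t_0<q\le t$, and whose first such violation has $\langle a,r_q\rangle>\tau_q$. Put $E=K_{t_0}\cap\Phi$. Steps 1–4 prove the deterministic estimate

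$$n\Big|\int_E\langle a,v\rangle\,d\gamma(a)\Big|\le C\ell^3\sqrt{d/m}\qquad\text{for every }v\in K_t.\tag{C.1}$$

Since $\log(n/d)\le C\ell$, Hölder's inequality gives

$$\int_Q|F|\,d\gamma\le C\frac dn\|F\|_{L^\ell(\gamma)}\qquad\text{whenever }\gamma(Q)\le Cd/n.\tag{C.2}$$

**Step 1. Reduction to a boundary measure.** The hyperplanes $\langle a,r_q\rangle=\pm\tau_q$, $q\le t$, are distinct. Within an iteration, the values $\tau_q$ differ. Residuals from different iterations are not parallel by (2.4), because their coefficient vectors differ and share an entry equal to $1$.

Let $d\gamma_\partial$ be surface measure on these hyperplanes, multiplied by the density of $\gamma$. On the hyperplanes with index $q$, with unit normal $\nu$, define

$$d\pi=|\langle a,\nu\rangle|\,d\gamma_\partial=\frac{\tau_q}{\|r_q\|}\,d\gamma_\partial.$$

For a region $Q$ bounded by these hyperplanes, with outward normal $\nu$, the divergence theorem reads

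$$\int_{\partial Q}\langle W,\nu\rangle\,d\gamma_\partial=\int_Q\big(\operatorname{div}W-m\langle a,W\rangle\big)\,d\gamma.\tag{C.3}$$

Taking the constant field $W=v\in K_t$ gives $m|\int_E\langle a,v\rangle\,d\gamma|\le\pi(\partial E)$. Since $s\le m$, it suffices to prove

$$\pi(\partial E)\le C\ell^3\sqrt{ds}/n.\tag{C.4}$$

Write $\partial E=\Gamma_1\cup\Gamma_2$, where $\Gamma_1$ lies in the hyperplanes with $q\le t_0$ and $\Gamma_2$ in those with $q>t_0$.

Put $\rho(a)=\max_{q\le t}|\langle a,r_q\rangle|$. Lemma 2.2 gives $\|\rho\|_{L^p(\gamma)}\le C\sqrt{ps/m}$ for $p\ge1$. Suppose that $Q+uh\subseteq Q$ for all $u\ge0$, and that $\psi$ is an indicator function constant on lines parallel to $h$. Let $\Gamma\subseteq\partial Q$ lie in hyperplanes with $\langle h,r_q\rangle\ge1$. Then $\langle h,\nu\rangle\le0$ on all of $\partial Q$. Applying (C.3) line by line to $W=\psi\rho h$ gives

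$$\int_\Gamma\psi\,d\pi\le\int_Q\psi(a)\big(\rho(h)+m\rho(a)|\langle a,h\rangle|\big)\,d\gamma.\tag{C.5}$$

**Step 2. The new facets $\Gamma_2$.** Write $w=w_{t_0}$, and let $t'$ be the time of false step number $w-M-d$. Choose $h$ with $\langle h,z_q\rangle=-1/d$ on the next $d$ false steps, and orthogonal to all other columns in $S\cup\Lambda_T$. By (2.5), we can take $\|h\|\le C/\sqrt d$. We have $\rho(h)\le1$, and

$$\langle h,r_q\rangle=0\quad(q\le t'),\qquad\langle h,r_q\rangle=1\quad(t_0<q\le t).$$

Thus $Q=K_{t'}\cap\Phi$ satisfies $Q+uh\subseteq Q$ for $u\ge0$, and $\Gamma_2\subseteq\partial Q$ up to a null set. By (3.4), $\gamma(Q)\le\gamma(K_{t'}\setminus K_t)\le Cd/n$. Now (C.5) with $\psi=1$, together with (C.2), gives

$$\pi(\Gamma_2)\le C\frac dn\Big(1+\ell\sqrt{s/d}\Big)\le C\ell\sqrt{ds}/n.\tag{C.6}$$

**Step 3. An exceptional part of $\Gamma_1$.** Choose $h_0$ with $\langle h_0,a_i\rangle=2/s$ for $i\in S$, with $\langle h_0,z_q\rangle=-1/w_*$ on the first $w_*$ false steps, and with value $0$ on the later false steps. Then $\|h_0\|\le C/\sqrt{w_*}$. By Lemma A.1, $1\le\langle h_0,r_q\rangle\le5$ for all $q\le t$.

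Define grid times by $q_0=0$ and $q_{j+1}=q_j+\lceil\ell^{-2}(k_{q_j}+w_{q_j})\rceil$, as long as they do not exceed $t$. Recall that $k_q+w_q\ge w_*$. Between consecutive grid times, either $k_q+w_*$ falls or $w_q+w_*$ rises by a fraction at least $c\ell^{-2}$. So there are at most $C\ell^3$ grid times.

Let $H$ be the span of $h_0$ and the vectors $e_{q_j}$, and let $\Pi$ be the orthogonal projection onto $H$. Define

$$\chi(a)=\mathbf 1\big\{|\langle a-\Pi a,r_q\rangle|\le\tau_q/2\text{ for all }q\le t\big\}.$$

This function is even and constant along $H$. The vector $a-\Pi a$ is subgaussian and orthogonal to every $e_{q_j}$. Lemma 2.2 on each grid interval, with (A.2), gives $\gamma(\chi=0)\le C\ell^3e^{-c\ell^2}$.

Let $Q_0=\{a:\langle a,r_q\rangle\ge-\tau_q\text{ for all }q\le t_0\}$. Then $\Gamma_1\subseteq\partial Q_0\cup(-\partial Q_0)$. Apply (C.5) with $Q_0$, $h_0$ and $\psi=1-\chi$. Symmetry and the Cauchy–Schwarz inequality give

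$$\int_{\Gamma_1}(1-\chi)\,d\pi\le C\gamma(\chi=0)^{1/2}\sqrt{s/w_*}\le d/n.\tag{C.7}$$

**Step 4. The rest of $\Gamma_1$.** Apply (C.3) to $E$ and $W(a)=\chi(a)\Pi a$, on each affine subspace parallel to $H$. This gives

$$\int_{\partial E}\chi\langle\Pi a,\nu\rangle\,d\gamma_\partial=\int_E\chi\big(\dim H-m\|\Pi a\|^2\big)\,d\gamma\le C\ell^3d/n.$$

Where $\chi=1$ on $\partial E$, we have $|\langle a-\Pi a,\nu\rangle|\le\frac12|\langle a,\nu\rangle|$. On $\Gamma_1$, the outward normal is that of $K_{t_0}$, so $\langle a,\nu\rangle>0$. Therefore

$$\frac12\int_{\Gamma_1}\chi\,d\pi\le\frac32\pi(\Gamma_2)+C\ell^3d/n.$$

With (C.6) and (C.7), this proves (C.4), and hence (C.1).

**Step 5. The martingale estimate.** For $i\in S$, apply (3.3) to

$$\varphi_q^\pm(a)=\pm\sqrt{m/d}\;\operatorname{sign}(\langle a,r_q\rangle)\,\langle a,a_i\rangle\,\mathbf 1_{\{t_0<q\le t_1\}}.$$

Put $i$ in $X$ if either martingale ever exceeds $e^{\ell^2}$. The maximal inequality gives $\tilde{\mathbb P}(i\in X\mid\mathcal G_{t_0})\le2e^{-\ell^2}$.

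Let $i\in R_t\setminus X$, and fix one of the two signs. On $K_{t_0}\setminus K_t$, let $\varphi$ equal $\varphi_q^\pm$ on each piece $K_{q-1}\setminus K_q$. Then

$$\pm\sqrt{\frac md}\sum_{t_0<q\le t,\ q\text{ false}}\langle a_i,z_q\rangle\le\ell^2+n'\int_{K_{t_0}\setminus K_t}\varphi\,d\gamma+n'\int_{K_{t_0}\setminus K_t}\varphi^2e^{|\varphi|}\,d\gamma.$$

By symmetry, the first integral equals $\pm2\sqrt{m/d}\int_E\langle a,a_i\rangle\,d\gamma$. Since $a_i\in K_t$, (C.1) bounds its contribution by $C\ell^3$ on $\mathcal E$.

The function $|\varphi|$ agrees with the absolute value of a centered Gaussian variable of variance $\|a_i\|^2/d\le C/d$. By (3.4) and (C.2), the last term is at most $C\ell$. The right-hand side is thus at most $\ell^4$, which proves the lemma. □

## References

[1] J. D. Blanchard, C. Cartis, J. Tanner, and A. Thompson, *Phase transitions for greedy sparse approximation algorithms*, Appl. Comput. Harmon. Anal. 30 (2011), 188–203.

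[2] H. J. Brascamp and E. H. Lieb, *On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation*, J. Funct. Anal. 22 (1976), 366–389.

[3] J. Chae and S.-N. Hong, *Greedy sparse signal recovery algorithm based on bit-wise MAP detection*, arXiv:1910.12512 (2019).

[4] Z. Chen and J. J. Dongarra, *Condition numbers of Gaussian random matrices*, SIAM J. Matrix Anal. Appl. 27 (2005), 603–620.

[5] K. R. Davidson and S. J. Szarek, *Local operator theory, random matrices and Banach spaces*, in: Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, (2001), 317–366.

[6] P. Diaconis and D. A. Freedman, *Conditional limit theorems for exponential families and finite versions of de Finetti's theorem*, J. Theoret. Probab. 1 (1988), 381–410.

[7] D. L. Donoho and J. Tanner, *Counting faces of randomly projected polytopes when the projection radically lowers dimension*, J. Amer. Math. Soc. 22 (2009), 1–53.

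[8] A. K. Fletcher and S. Rangan, *Orthogonal matching pursuit: A Brownian motion analysis*, IEEE Trans. Signal Process. 60 (2012), 1010–1021.

[9] N. Lee, *MAP support detection for greedy sparse signal recovery algorithms in compressive sensing*, arXiv:1508.00964 (2015).

[10] H. Li, H. Ying, and X. Liu, *Binary generalized orthogonal matching pursuit*, Jpn. J. Ind. Appl. Math. 41 (2024), 1–12.

[11] H. Liu and C. Li, *Theoretical guarantees of recovery algorithms for ternary sparse signals*, Numer. Math. Theor. Meth. Appl. 19 (2026), 39–79.

[12] L. Lovász and S. Vempala, *The geometry of logconcave functions and sampling algorithms*, Random Structures Algorithms 30 (2007), 307–358.

[13] J. A. Tropp and A. C. Gilbert, *Signal recovery from random measurements via orthogonal matching pursuit*, IEEE Trans. Inf. Theory 53 (2007), 4655–4666.

[14] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

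[15] J. Wang, S. Kwon, P. Li, and B. Shim, *Recovery of sparse signals via generalized orthogonal matching pursuit: A new analysis*, IEEE Trans. Signal Process. 64 (2016), 1076–1089.

[16] J. Wen and H. Li, *Binary sparse signal recovery with binary matching pursuit*, Inverse Probl. 37 (2021), 065014.

[17] J. Wolfowitz, *The coding of messages subject to chance errors*, Illinois J. Math. 1 (1957), 591–606.

[18] Z. Xu, *The performance of orthogonal multi-matching pursuit under the restricted isometry property*, J. Comput. Math. 33 (2015), 495–516.

[19] S. Zuyev, *Stopping sets: Gamma-type results and hitting properties*, Adv. in Appl. Probab. 31 (1999), 355–366.
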